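\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{thm*}{Theorem}

\title{Small, Symmetric, Low-Degree Spectral Constraints Do Not Improve the Asymptotic Integrality Gap of the Subtour LP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gutekunst and Williamson \cite{GW} show that the subtour elimination LP for the Traveling Salesman Problem (TSP) implies a spectral constraint derived from the matrix-tree theorem. We ask whether other spectral constraints can do better. Consider every matrix of order at most $N$ that respects relabeling of the $n$ cities and whose entries are polynomials of degree at most $d$ in the arc variables. Linearize these matrices with auxiliary variables, and impose every valid convex constraint on the spectrum of each. We show that if $d\log N\le n^{1/9}$, or if $d=1$ and $N=2^{o(n)}$, then adding all these constraints to the subtour LP leaves its asymptotic integrality gap on metric instances unchanged. Without the subtour constraints, their gap is unbounded. For $d=1$ we find the trade-off: gap $\alpha$, for $2\le\alpha\le n/\log n$, requires and is achieved by $\log N=\Theta((n/\alpha)\log\alpha)$.
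\end{abstract}

\section{Introduction and Spectral Constraints}

All Hamiltonian cycles on $n$ cities have the same eigenvalues, so spectral graph theory supplies many valid constraints for the Traveling Salesman Problem (TSP). Cvetkovi\'c, \v{C}angalovi\'c, and Kova\v{c}evi\'c-Vuj\v{c}i\'c \cite{CCK} bound the second Laplacian eigenvalue from below. De Klerk, Pasechnik, and Sotirov \cite{DPS} bound the product of the nonzero Laplacian eigenvalues, using the matrix-tree theorem. Both constraints turned out to follow from the subtour elimination LP: the first by Goemans and Rendl \cite{GR}, and the second by Gutekunst and Williamson \cite{GW}.

These results leave open whether a better choice would succeed. One could use another function of the eigenvalues, a much larger matrix than the Laplacian, or a matrix involving products of variables, such as a moment matrix. We treat these choices together.

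Encode a directed tour by its arc variables $a=(a_{uv})$, and let $x(a)$ be its edge vector, so that $x(a)_{\{u,v\}}=a_{uv}+a_{vu}$. An {\bf $(N,d)$-matrix} is a Hermitian matrix $A(a)$ of order at most $N$ such that:
\begin{itemize}
\item its entries are polynomials in $a$ of degree at most $d$;
\item it is symmetric under relabeling: for some unitary representation $U$ of the symmetric group, $A(\pi a)=U(\pi)A(a)U(\pi)^*$ for all directed tours $a$ and all permutations $\pi$ of the cities.
\end{itemize}
For example, the Laplacian is an $(n,1)$-matrix.

Write $M\prec M'$ if the eigenvalues of $M$ are majorized by those of $M'$. Equivalently, $M$ is a convex combination of unitary conjugates of $M'$. Fix a directed tour $a_0$. Then $M\prec A(a_0)$ is the strongest convex constraint on the spectrum of $M$ that holds for $M=A(a)$ at every tour $a$; see \cite{CPW}. We impose all of these constraints at once.

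Let $\cS_n(N,d)$ be the set of edge vectors $0\le x\le1$ for which there are real, possibly negative, weights $\mu_a$ on the directed tours with
\begin{equation}\label{eq:S}
\sum_a\mu_a=1,\qquad x=\sum_a\mu_a x(a),\qquad \sum_a\mu_aA(a)\prec A(a_0)\ \text{ for every $(N,d)$-matrix $A$.}
\end{equation}
The weights just express linearization. Each monomial of degree at most $d$ becomes an auxiliary variable, subject to all linear equations valid for tours. The set $\cS_n(N,d)$ is convex and contains every tour.

An {\bf expansion} of an instance replaces each city by one or more copies at distance zero from each other. Throughout, $N\ge2$, $d\ge1$, and $\log$ has base $2$. Our main result is the following.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $p\ge3$, and suppose that
$$n\ge Cp^3(d\log N)^8\log^2n,\qquad\text{or that}\qquad d=1\ \text{ and }\ n\ge Cp^3\log N.$$
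Then every metric instance on $p$ cities has an expansion to $n$ cities on which the subtour LP, with the added constraint $x\in\cS_n(N,d)$, has exactly the subtour LP value of the original instance.

In particular, if $d\log N\le n^{1/9}$, or if $d=1$ and $N=2^{o(n)}$, then as $n\to\infty$ the integrality gap of the strengthened relaxation tends to the worst-case integrality gap of the subtour LP.
\end{thm}

The theorem does not depend on knowing that worst-case gap. We also show that these constraints cannot replace subtour elimination.

\begin{thm}\label{thm:alone}
The integrality gap of $\cS_n(N,d)$ on metric instances is $\Omega\!\left(\dfrac{n}{(d\log N)^8\log^2n}\right)$.
\end{thm}

For matrices that are affine in the variables, as in the two Laplacian constraints, we obtain matching bounds.

\begin{thm}\label{thm:trade}
Let $n$ be sufficiently large and $2\le\alpha\le n/\log n$. The least $N$ for which $\cS_n(N,1)$ has integrality gap at most $\alpha$ on metric instances satisfies $\log N=\Theta((n/\alpha)\log\alpha)$. The upper bound is attained by one explicit linear matrix inequality, together with the degree constraints and $x\ge0$.
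\end{thm}

These are worst-case statements, and a spectral constraint may still help on a particular instance. In Theorem \ref{thm:main}, the subtour constraints are imposed on $x$ alone and are not multiplied by other variables.

Section \ref{sec:prelim} gives background and related work. Section \ref{sec:point} constructs a nearly disconnected point of $\cS_n(N,d)$, and Section \ref{sec:gaps} proves the three theorems.

\section{Preliminaries}\label{sec:prelim}

Let $V$ be a set of $n$ cities and $E$ the edge set of the complete graph on $V$. Costs $c\in\R^E$ are {\bf metric} if they are nonnegative and obey the triangle inequality. Let $\delta(S)$ be the set of edges leaving $S$, and write $x(F)=\sum_{e\in F}x_e$. The {\bf subtour LP} minimizes $c\cdot x$ over
$$\cP_n=\{x\in[0,1]^E:\ x(\delta(v))=2\text{ for }v\in V,\quad x(\delta(S))\ge2\text{ for }\emptyset\ne S\subsetneq V\}.$$
The {\bf integrality gap} of a relaxation is the supremum, over metric costs, of the optimal tour cost divided by the value of the relaxation. By shortcutting, expansion preserves the optimal tour cost. We use three standard facts.
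\begin{enumerate}[(F1)]
\item If $x\in\cP_n$, then $\frac{n-1}{n}x$ is a convex combination of spanning trees; see \cite{HK,GW18}.
\item If $c$ is metric and $x\ge0$ has weight at least $2$ on every cut, then $c\cdot x$ is at least the subtour LP value \cite{GB}.
\item The subtour LP has integrality gap at most $3/2$ \cite{Wol,SW}.
\end{enumerate}

Definition (\ref{eq:S}) covers symmetric semidefinite extended formulations of low degree. Suppose a relaxation is an affine image of an affine section of the positive semidefinite cone, and each tour $a$ is represented in it by the value $A(a)$ of an $(N,d)$-matrix. For weights as in (\ref{eq:S}), the matrix $\sum_a\mu_aA(a)$ is positive semidefinite and lies in the same affine section. Hence the relaxation contains $\cS_n(N,d)$, and our lower bounds apply to it. This includes Lasserre lifts of symmetric linear matrix inequalities: from an $(N,1)$-matrix, level $r$ produces an $(n^{2r}N,2r+1)$-matrix.

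The closest earlier results are those of Gutekunst and Williamson \cite{GW18,GW19}, who prove unbounded gaps for several specific semidefinite relaxations. We take from them the use of groups of coincident cities. Some of their relaxations, including the main one of \cite{DPS}, have variables for distances or positions along the whole tour. Our degree bound does not cover those.

Symmetric formulations have been studied since Yannakakis \cite{Yan}. Fawzi, Saunderson, and Parrilo \cite{FSP} prove exponential lower bounds for exact equivariant lifts of the parity polytope, which also underlies our construction. Braun et al.\ \cite{Braun} show that a Lasserre relaxation in assignment variables is optimal among symmetric semidefinite relaxations of the asymmetric TSP. Without symmetry or degree restrictions, size lower bounds are known for exact formulations of the TSP \cite{LRS}, and recently for approximating the metric TSP within certain constant factors \cite{BI}. Unrestricted bounds cannot give an unbounded gap, because the subtour LP has a compact flow formulation.

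We write $\circ$ for the entrywise product, which preserves positive semidefiniteness by Schur's theorem. The next lemma is standard; see \cite{Ando}.

\begin{lm}\label{lm:schur}
Let $P_1,\dots,P_r$ be mutually orthogonal projections with sum $I$. Let $K$ be a real positive semidefinite $r\times r$ matrix with unit diagonal. Then $\Phi(M)=\sum_{i,j}K_{ij}P_iMP_j$ satisfies $\Phi(M)\prec M$ for every Hermitian $M$.
\end{lm}

\begin{proof}
Factoring $K$ gives $\Phi(M)=\sum_lH_lMH_l$, with $H_l$ Hermitian and $\sum_lH_l^2=I$. So $\Phi$ is self-adjoint and preserves the semidefinite order, the identity, and the trace. The sum of the $j$ largest eigenvalues of $M$ is the maximum of $\tr(ZM)$ over $0\preceq Z\preceq I$ with $\tr Z=j$. Since $\Phi$ maps this set of matrices $Z$ into itself, it cannot increase that sum.
\end{proof}

Finally, Markov's inequality \cite{BE} says that $|f'(1)|\le2D^2\max_{[0,1]}|f|$ for real polynomials $f$ of degree at most $D$. By duality, there is a signed measure $\nu$ on $[0,1]$, of total variation at most $2D^2$, such that
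\begin{equation}\label{eq:markov}
j=\int\rho^j\,d\nu(\rho)\qquad\text{for }j=0,1,\dots,D.
\end{equation}

\section{A Nearly Disconnected Feasible Point}\label{sec:point}

Given a partition $V=V_1\sqcup\dots\sqcup V_p$, the {\bf contraction} $\bar x$ of $x$ assigns to $\{i,j\}$ the total weight between $V_i$ and $V_j$. A set $S$ {\bf splits} $V_i$ if it contains some but not all of $V_i$. In this section we fix integers $k,d\ge1$ and $L>d$, and put
\begin{equation}\label{eq:eps}
m=2kL,\qquad
\varepsilon=\begin{cases}8/L,&d=1,\\ 2^{30}k^7d^8(\ln L)^2/L,&d\ge2.\end{cases}
\end{equation}

\begin{prop}\label{prop:point}
Let $\Gamma$ be a tree on $p\ge2$ nodes. Suppose that $\varepsilon\le1$, $N\le L^k$, and $n\ge2(p-1)(m+1)$. Then there are a partition $V=V_1\sqcup\dots\sqcup V_p$ with all $|V_i|>m$ and a point $z\in\cS_n(N,d)$ such that:
\begin{enumerate}[(i)]
\item $\bar z$ is at most $\varepsilon$ on the edges of $\Gamma$ and is zero elsewhere;
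\item $z(\delta(S))\ge2$ whenever $S$ splits some $V_i$.
\end{enumerate}
\end{prop}

The idea is to run two cycles side by side, with $m$ switches at which they may cross. An odd number of crossings merges the cycles. Symmetry decomposes any $(N,d)$-matrix into blocks indexed by sign vectors, and the bound on $N$ restricts which sign vectors occur. We then use Lemma \ref{lm:schur} to remove the one crossing of a tour, at the price of a little random noise. We first build the matrix $K$ needed for this. The construction adapts localization by a partition of unity from Schr\"odinger operators \cite{CFKS}, and the link between entrywise multipliers and positive completions \cite{PPS}.

Let $W$ be the set of $\tau\in\{\pm1\}^m$ with fewer than $k$ sign changes between consecutive entries. Let $\tau^F$ be $\tau$ with the entries in $F$ negated. Two vectors are {\bf close} if they differ in at most $d$ entries. A {\bf kernel} is a real symmetric matrix indexed by $W$, and it is {\bf odd} if $K(\tau,-\tau')=-K(\tau,\tau')$.

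A {\bf mask} is an odd positive semidefinite kernel $K$, together with a random vector $y\in\{\pm1\}^m$, such that:
\begin{enumerate}[(M1)]
\item $y$ is always either all ones or has product $-1$;
\item the expected number of negative entries of $y$ is at most $\varepsilon/2$;
\item $K(\tau,\tau^F)=\E\prod_{\ell\in F}y_\ell$ whenever $\tau,\tau^F\in W$ and $|F|\le d$.
\end{enumerate}
Taking $F=\emptyset$ shows that $K$ has unit diagonal.

Cut $[m]$ into $2k$ intervals of length $L$, and let $b(\tau)\in\R^{2k}$ list the sums of $\tau$ over these intervals. Every $\tau\in W$ is constant on at least $k$ of them, so
\begin{equation}\label{eq:b}
|b(\tau)|^2\ge kL^2.
\end{equation}

\begin{lm}\label{lm:one}
If $d=1$, a mask exists.
\end{lm}

\begin{proof}
Define
$$K_0(\tau,\tau')=\frac{2\ip{b(\tau)}{b(\tau')}+\frac{4}{m-2}\ip{\tau}{\tau'}}{|b(\tau)|^2+|b(\tau')|^2}.$$
This kernel is odd. It is positive semidefinite by Schur's theorem, since $1/(s+t)=\int_0^\infty e^{-\xi s}e^{-\xi t}\,d\xi$. If $\tau$ and $\tau'$ differ in one entry, then $|b(\tau)-b(\tau')|^2=4$ and $\ip{\tau}{\tau'}=m-2$, so $K_0(\tau,\tau')=1$. By (\ref{eq:b}) and $m\ge4$, the diagonal of $K_0$ is at most $1+\eta$, where $\eta=4/(kL^2)$.

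Add to $K_0$ the kernel that equals $\pm(1+\eta-K_0(\tau,\tau))$ at $(\tau,\pm\tau)$ and is zero elsewhere. This kernel is also odd and positive semidefinite. Divide the sum by $1+\eta$ to obtain $K$. Let $y$ be all ones with probability $1/(1+\eta)$, and otherwise uniform among the vectors of product $-1$. Then (M1) and (M3) hold, and (M2) follows from $\eta m=8/L$.
\end{proof}

For larger $d$, we start from the odd unit vector $u(\tau)=b(\tau)/|b(\tau)|$. We must correct the error
$$D(\tau,\tau')=1-\ip{u(\tau)}{u(\tau')}=\tfrac12|u(\tau)-u(\tau')|^2.$$
For $R\subseteq[m]$, let $G_R(\tau,\tau')$ be $1$ if $\tau$ and $\tau'$ agree on $R$, and $0$ otherwise. Then $G_R\succeq0$ and $G_R\circ G_{R'}=G_{R\cup R'}$. These kernels suit (M3) because $G_R(\tau,\tau^F)$ depends only on $F$. The {\bf weight} of an expression $\sum_Rt_RG_R$ is $\sum_R|t_R|$.

\begin{lm}\label{lm:dom}
Suppose that $\theta:=2^{10}k^3d^4(\ln L)/L\le1/10$. Let $Q\subseteq[m]$ be a residue class modulo $4d^2$. Then there is a kernel $T_Q=\sum_{R\supseteq Q}t_RG_R$, with $t_R\ge0$ and weight at most $200\,\theta^2$, such that $-T_Q\preceq D\circ G_Q\preceq T_Q$.
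\end{lm}

\begin{proof}
\emph{Step 1: a norm.} View a function $f:W\to\R$ as a column vector. Let $\|f\|^2$ be the least weight of a nonnegative combination $T$ of the $G_R$, $R\supseteq Q$, such that $(ff^\top)\circ G_Q\preceq T$. This is finite because $G_{[m]}=I$, and comparing diagonals gives $\max|f|\le\|f\|$. For every $t>0$ we have
\begin{equation}\label{eq:cs}
\pm(fh^\top+hf^\top)\preceq t\,ff^\top+t^{-1}hh^\top.
\end{equation}
Multiplying entrywise by $G_Q$ and optimizing over $t$ gives the triangle inequality, so $\|\cdot\|$ is a norm. It has two further properties:
\begin{enumerate}[(a)]
\item $\|fh\|\le\|f\|\,\|h\|$ for the pointwise product. Indeed, $0\preceq X_i\preceq T_i$ for $i=1,2$ implies $X_1\circ X_2\preceq T_1\circ T_2$.
\item If $f$ depends only on the entries in $Q$, then $\|f\|=\max|f|$. Indeed, $G_Q$ is a direct sum of all-ones blocks, and $f$ is constant on each.
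\end{enumerate}

\emph{Step 2: guessing $\tau$ from its entries in $Q$.} Let $r(\ell)$ be a nearest element of $Q$ to $\ell$, and set $s_\ell=\tau_{r(\ell)}$. The map $r$ is nondecreasing, so $s\in W$. Let $\Delta_\ell(\tau)$ be the indicator of $\tau_\ell\ne s_\ell$. If $\Delta_\ell=1$, then $\tau$ changes sign between $\ell$ and $r(\ell)$. Each sign change accounts for fewer than $4d^2$ values of $\ell$. Therefore $\sum_\ell\Delta_\ell\le\Lambda:=4kd^2$ on $W$.

For $J\subseteq[m]$, put $\phi_J=\prod_{\ell\in J}(1-\Delta_\ell)$. If $\tau$ and $\tau'$ agree on $Q$ and both have $\phi_J=1$, then they also agree on $J$. As $\phi_J$ is a zero-one function of the entries in $Q\cup J$, we get
$$(\phi_J\phi_J^\top)\circ G_Q=(\phi_J\phi_J^\top)\circ G_{Q\cup J}\preceq G_{Q\cup J}.$$
Thus $\|\phi_J\|\le1$.

Write $\Delta(J)=\sum_{\ell\in J}\Delta_\ell$. For $\rho\in[0,1]$, the function $\rho^{\Delta(J)}$ is the mean of $\phi_{J'}$, where $J'$ contains each element of $J$ independently with probability $1-\rho$. So it has norm at most $1$, and (\ref{eq:markov}) gives $\|\Delta(J)\|\le2\Lambda^2$. Taking differences and convex combinations yields
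\begin{equation}\label{eq:count}
\Big\|\sum_\ell\gamma_\ell\Delta_\ell\Big\|\le4\Lambda^2\qquad\text{for all constants }\gamma_\ell\in[-1,1].
\end{equation}

\emph{Step 3: interval sums.} Let $J$ be the $i$th interval of length $L$. Then
$$b_i(\tau)-b_i(s)=-2\sum_{\ell\in J}s_\ell\Delta_\ell.$$
The coefficients $s_\ell$ are not constants, so we expand them in a Fourier series on $J$:
$$s_\ell=\sum_{-L/2<\xi\le L/2}\hat s(\xi)\,\omega^{\xi\ell},\qquad \omega=\exp(2\pi\sqrt{-1}/L).$$
Read cyclically on $J$, the vector $s$ has at most $k$ sign changes. Hence $|1-\omega^\xi|\,|\hat s(\xi)|\le2k/L$, which gives $|\hat s(\xi)|\le k/(2|\xi|)$ for $\xi\ne0$. Also $|\hat s(0)|\le1$. These bounds sum to at most $1+k(1+\ln L)\le4k\ln L$.

Each $\hat s(\xi)$ depends only on the entries in $Q$. Split the series into cosine and sine terms, and apply (a), (b), and (\ref{eq:count}) to each term. We obtain
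\begin{equation}\label{eq:block}
\|b_i(\tau)-b_i(s)\|\le2\cdot2\cdot4k\ln L\cdot4\Lambda^2=\theta L.
\end{equation}

\emph{Step 4: normalizing.} Put $f_i=(b_i(\tau)-b_i(s))/|b(s)|$. By (\ref{eq:b}), (\ref{eq:block}), (a), and (b),
$$\|f_i\|\le\theta/\sqrt k\qquad\text{and}\qquad\|u_i(s)\|\le1/\sqrt k.$$
We have $|b(\tau)|^2/|b(s)|^2=1+g$, where $g=\sum_i(2u_i(s)f_i+f_i^2)$. So $\|g\|\le4\theta+2\theta^2\le5\theta\le1/2$. By (a) and the binomial series, $h=(1+g)^{-1/2}-1$ satisfies
$$\|h\|\le(1-\|g\|)^{-1/2}-1\le5\theta.$$
Consequently $v_i:=u_i(\tau)-u_i(s)=f_i(1+h)+u_i(s)h$ has norm at most $7\theta/\sqrt k$.

Vectors that agree on $Q$ have the same $s$. Therefore
$$D\circ G_Q=\sum_{i=1}^{2k}\Big(\tfrac12\big(v_i^2\mathbf 1^\top+\mathbf 1(v_i^2)^\top\big)-v_iv_i^\top\Big)\circ G_Q.$$
By (\ref{eq:cs}), the $i$th term and its negative are both dominated by one nonnegative combination of the $G_R$, $R\supseteq Q$, of weight at most $\|v_i^2\|+\|v_i\|^2\le98\,\theta^2/k$. Summing over $i$ proves the lemma.
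\end{proof}

\begin{lm}\label{lm:mask}
If $d\ge2$ and $\varepsilon\le1$, a mask exists.
\end{lm}

\begin{proof}
The assumption gives $\theta\le1/10$ and $L\ge2^{28}d^8$. In particular, each residue class modulo $4d^2$ has more than $d$ elements in $[m]$.

For a close pair $(\tau,\tau^F)$, let $j\le d$ be the number of residue classes that meet $F$. The average $\bar G$ of the $G_Q$ over all classes takes the value $1-j/(4d^2)$ on this pair. The mean of $G_R$ takes the value $\rho^j$ when $R$ is a union of classes, each chosen independently with probability $1-\rho$. By (\ref{eq:markov}), some combination $Z$ of the $G_R$, of weight at most $1/2$, equals $j/(4d^2)$ on all close pairs. Summing the entrywise geometric series of $Z$ gives a combination $Y=\sum_R\gamma_RG_R$, of weight at most $2$, with
$$\bar G\circ Y=1\quad\text{on close pairs.}$$

Let $\bar T$ be the average of the kernels $T_Q$ from Lemma \ref{lm:dom}, and write
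$$T=\bar T\circ\sum_R|\gamma_R|G_R=\sum_Rt_RG_R.$$
The $t_R$ are nonnegative, and their sum $\eta$ is at most $400\,\theta^2$. By Lemma \ref{lm:dom} and Schur's theorem,
$$K_1:=T+D\circ\bar G\circ Y=\sum_R\big(|\gamma_R|\bar T+\gamma_RD\circ\bar G\big)\circ G_R\succeq0.$$
Now define
$$K(\tau,\tau')=\frac{\ip{u(\tau)}{u(\tau')}+K_1(\tau,\tau')-K_1(\tau,-\tau')}{1+\eta}.$$
The kernel $K_1$ is unchanged when both arguments are negated. If it is the Gram matrix of vectors $w_\tau$, then $K_1(\tau,\tau')-K_1(\tau,-\tau')$ is the Gram matrix of the vectors $(w_\tau-w_{-\tau})/\sqrt2$. So $K$ is odd and positive semidefinite.

Every $R$ occurring in $T$ or in $\bar G\circ Y$ contains a residue class, and so has more than $d$ elements. Hence $K_1(\tau,-\tau')=0$ when $\tau$ and $\tau'$ are close. On close pairs, then, $K=(1+T)/(1+\eta)$.

Let $y$ be all ones with probability $1/(1+\eta)$. With probability $t_R/(1+\eta)$, let it be uniform among the vectors that equal $1$ outside $R$ and have product $-1$. In the latter case, for $|F|\le d<|R|$, the mean of $\prod_{\ell\in F}y_\ell$ is $1$ if $F\cap R=\emptyset$ and $0$ otherwise. This proves (M1) and (M3). Property (M2) follows from $\eta m\le800kL\theta^2\le\varepsilon$.
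\end{proof}

We can now construct the point.

\begin{proof}[Proof (of Proposition \ref{prop:point})]
\emph{Step 1: the switches.} For each edge $e=\{i,j\}$ of $\Gamma$, reserve $2(m+1)$ cities, named $(e,\ell,i)$ and $(e,\ell,j)$ for $0\le\ell\le m$. The two cities with a given $\ell$ form \emph{layer} $\ell$ of $e$. Let $V_i$ consist of the cities whose last label is $i$, and put any unreserved cities in $V_1$. Fix a directed cycle through $V_i$ that contains each path $(e,0,i)\to\dots\to(e,m,i)$.

Give each $e$ a vector of switches $y^e\in\{\pm1\}^m$. When $y^e_\ell=-1$, exchange the heads of the two arcs from layer $\ell-1$ to layer $\ell$. This gives a directed cycle cover $a(y)$, whose arc variables are affine in $y=(y^e)_e$. Call $e$ \emph{odd} if $y^e$ has product $-1$. In that case the two paths through the layers of $e$ exchange their endpoints, which merges two cycles. So if each $y^e$ is all ones or has product $-1$, the cycles of $a(y)$ are the unions of the $V_i$ over the components of the forest of odd edges. If every edge is odd, $a(y)$ is a tour.

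Take a mask from Lemma \ref{lm:one} or \ref{lm:mask}. Draw the $y^e$ independently from its distribution, and put $z=\E\,x(a(y))$. Clearly $0\le z\le1$. Each negative switch of $\{i,j\}$ contributes two edges between $V_i$ and $V_j$, so (M2) gives (i). By (M1), each $V_i$ always lies within a single cycle, which gives (ii).

\emph{Step 2: the weights $\mu$.} Suppose a real polynomial $f$ of degree at most $d$ vanishes on all tours. Then $f(a(y))^2$ has degree at most $2d<m$ in $y$. A nonconstant multilinear monomial of degree less than $m$ has mean zero both over all switch settings and over the settings with every edge odd. Hence $f(a(y))^2$ has mean zero over all settings, and $f$ vanishes at every $a(y)$.

By linear algebra, there are therefore weights $\mu_a$ on the tours with $\E f(a(y))=\sum_a\mu_af(a)$ for all $f$ of degree at most $d$. The same argument shows that the symmetry identity of an $(N,d)$-matrix $A$ holds at every $a(y)$. It remains to prove that $\E A(a(y))\prec A(a_0)$.

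\emph{Step 3: decomposing the representation.} Fix $A$, its representation $U$, and an edge $e$. For $1\le\ell<m$, let $U_\ell$ represent the transposition of the two cities in layer $\ell$ of $e$. These are commuting unitary involutions. For $\tau\in\{\pm1\}^m$, let $P_\tau=P_{-\tau}$ project onto the subspace where $U_\ell=\tau_\ell\tau_{\ell+1}$ for all $\ell$.

Suppose $P_\tau\ne0$ and $\tau$ has $j$ sign changes. Permuting the layers $1,\dots,m-1$ permutes the $U_\ell$ by conjugation. So all $\binom{m-1}{j}$ joint eigenspaces with $j$ negative signs are nonzero. If $k\le j\le m-1-k$, this gives
$$N\ge\binom{m-1}{k}\ge\Big(\frac{m-1}{k}\Big)^k>L^k,$$
a contradiction. Thus $\tau$ lies in $W$ or in $W'=\{((-1)^\ell\sigma_\ell)_\ell:\sigma\in W\}$.

Since $m\ge2k+2d$, no vector of $W$ is close to a vector of $W'$. Copy $K$ to $W'$, and set it to zero between $W$ and $W'$. The extended kernel is still odd and positive semidefinite, and it satisfies (M3) on $W\cup W'$. Define
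$$\Phi_e(M)=\sum_{\tau,\tau'}K(\tau,\tau')P_{\tau'}MP_\tau,$$
where $\tau$ and $\tau'$ run over the vectors of $W\cup W'$ with first entry $1$. By Lemma \ref{lm:schur}, $\Phi_e(M)\prec M$.

\emph{Step 4: removing a crossing.} Fix the switches of all other edges, and expand
$$A(a(y))=\sum_{|F|\le d}B_F\prod_{\ell\in F}y^e_\ell.$$
Transposing layer $\ell$ negates $y^e_\ell$ and $y^e_{\ell+1}$. Therefore $U_\ell B_FU_\ell=(-1)^{|F\cap\{\ell,\ell+1\}|}B_F$, and $B_F$ maps the range of $P_\tau$ into the range of $P_{\tau^F}$. So the only $\tau'$ that contributes to $\Phi_e(B_F)$ for a given $\tau$ is $\tau^F$ if $1\notin F$, and $-\tau^F$ if $1\in F$. Oddness and (M3) give
$$\Phi_e(B_F)=(-1)^{|F\cap\{1\}|}\Big(\E\prod_{\ell\in F}y^e_\ell\Big)B_F.$$
Thus $\Phi_e$ sends the value of $A$ at $y^e=(-1,1,\dots,1)$ to its mean over the random $y^e$.

The map $\Phi_e$ is linear and does not depend on the other switches. Start with the tour in which every $y^e=(-1,1,\dots,1)$, and apply the maps $\Phi_e$ in turn. The result is $\E A(a(y))$, and it is majorized by the value of $A$ at that tour.
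\end{proof}

\section{The Integrality Gaps}\label{sec:gaps}

To prove Theorem \ref{thm:main}, we mix $z$ with tours that supply the missing weight between the groups.

\begin{lm}\label{lm:lift}
Let $x\in\cP_p$, let $2x\le w\le4x$, and suppose $|V_i|\ge2p$ for all $i$. Then $w$ is the contraction of a convex combination of tours on $V$.
\end{lm}

\begin{proof}
By (F1), there is a random spanning tree on $p$ nodes that contains each edge $e$ with probability $t_e\le x_e$. Note that $t_e\le w_e/2\le2$. Independently for each $e$, reset its multiplicity to $2$ with probability $(w_e/2-t_e)/(2-t_e)$. Then double every edge.

The result is a connected Eulerian multigraph with mean $w$. An Euler tour of it visits each node $i$ at most $2(p-1)$ times. Divide $V_i$ into one nonempty path per visit, and substitute these paths into the Euler tour. This gives a tour on $V$ whose contraction is the multigraph.
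\end{proof}

We prove the main theorem in a slightly stronger form.

\begin{thm*}[Theorem \ref{thm:main}, restated]
Under either hypothesis on $n$ in Theorem \ref{thm:main}, every $x\in\cP_p$ is the contraction of a point of $\cP_n\cap\cS_n(N,d)$, for a suitable partition into $p$ groups. The conclusions of Theorem \ref{thm:main} follow.
\end{thm*}

\begin{proof}
A cut on $p$ nodes has at most $p^2/4$ edges, so every cut contains an edge with $x_e\ge8/p^2$. Let $\Gamma$ be a spanning tree of such edges. Set $k=\lceil\log N\rceil$ and $L=\lfloor n/(5pk)\rfloor$. If $C$ is large enough, either hypothesis gives $L>\max(d,p)$ and, by (\ref{eq:eps}), $\varepsilon\le4/p^2$. Also $N\le L^k$ and $2(p-1)(m+1)\le5pkL\le n$. Proposition \ref{prop:point} now supplies groups of size greater than $2p$ and a point $z$ with $\bar z\le x/2$.

Apply Lemma \ref{lm:lift} to $w=4x-3\bar z$, obtaining a convex combination of tours $x'$. Put
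$$x^*=\tfrac34z+\tfrac14x'.$$
Its contraction is $x$. By convexity it lies in $\cS_n(N,d)$, and so it satisfies the degree constraints and bounds. If $S$ splits a group, then both $z$ and $x'$ have weight at least $2$ on $\delta(S)$. If $S$ is a nonempty proper union of groups, then $x^*(\delta(S))$ is the weight of a cut of $x$, which is at least $2$. Hence $x^*\in\cP_n$.

Take $x$ optimal for the given instance, and expand city $i$ into $V_i$. Then $x^*$ has the same cost as $x$. No point of $\cP_n$ costs less, by (F2) applied to its contraction. This proves the equality of values.

Finally, in either asymptotic regime, the hypothesis on $n$ holds for each fixed $p$ and all large $n$. So the strengthened relaxation eventually has at least the gap of the subtour LP on any fixed instance. Its gap never exceeds the worst-case gap of the subtour LP, and the limit follows.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:alone})]
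Every gap is at least $1$, so we may assume that $n$ exceeds a large constant times $(d\log N)^8\log^2n$. Apply Proposition \ref{prop:point} with $p=2$, $k=\lceil\log N\rceil$, and $L=\lfloor n/(10k)\rfloor$. Give cost $1$ to edges between $V_1$ and $V_2$, and cost $0$ to all others. Every tour costs at least $2$, while $z$ costs at most $\varepsilon$. The gap is at least $2/\varepsilon$, and (\ref{eq:eps}) gives the bound.
\end{proof}

We turn to the inequality that attains Theorem \ref{thm:trade}. Fix distinct cities $s,t$ and $0<q\le1/2$. Let the random set $F\subseteq V\setminus\{s,t\}$ contain each city independently with probability $q$. For a real function $h$ of $F$, define
$$h_s=h,\qquad h_t=-h,\qquad h_v(F)=h(F\triangle\{v\})\quad\text{for }v\ne s,t.$$
Consider the constraint
\begin{equation}\label{eq:lmi}
\sum_{\{u,v\}\in E}x_{\{u,v\}}\,\E(h_u-h_v)^2\ \ge\ \frac{8q}{1-q}\,\E h^2.
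\end{equation}
Its validity comes from the spectral gap of Glauber's dynamics for the Ising chain \cite{Gla}, which we bound by Dobrushin's contraction argument \cite{Dob}.

\begin{lm}\label{lm:ising}
Every tour satisfies (\ref{eq:lmi}) for every $h$.
\end{lm}

\begin{proof}
A tour consists of two $s$--$t$ paths. It suffices to show that a path $s=v_0,\dots,v_r=t$ contributes at least $\kappa\,\E h^2$ to the left side, where $\kappa=4q/(1-q)$. If $r=1$, it contributes $4\E h^2$, which is enough. Let $r\ge2$, and condition on the part of $F$ off the path.

Put a spin $\sigma_j\in\{\pm1\}$ on the $j$th edge of the path. Let $\sigma_r$ be uniform and independent of $F$, and let $\sigma_j\ne\sigma_{j+1}$ exactly when $v_j\in F$. The function $f(\sigma)=\sigma_rh(F)$ has mean zero. Let $\E_j$ denote conditional expectation given all spins but $\sigma_j$, and put $\gamma=q^2+(1-q)^2$. We claim that
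\begin{equation}\label{eq:rates}
\E(h_{v_{j-1}}-h_{v_j})^2=w_j\,\E(f-\E_jf)^2,\qquad
w_j=\frac{1}{q(1-q)}\cdot\begin{cases}2\gamma,&1<j<r,\\1,&j\in\{1,r\}.\end{cases}
\end{equation}
Two states that differ in $\sigma_j$, with probabilities $\pi$ and $\pi'$, contribute their squared difference times $\pi\pi'/(\pi+\pi')$ to $\E(f-\E_jf)^2$. For an interior edge $\{u,v\}$, fix $F$ outside $\{u,v\}$. The pair $\emptyset,\{u,v\}$ then has coefficient $2q(1-q)$ on the left of (\ref{eq:rates}) and $q^2(1-q)^2/\gamma$ in $\E(f-\E_jf)^2$. The pair $\{u\},\{v\}$ has coefficients $\gamma$ and $q(1-q)/2$. For an end edge the coefficients are $1$ and $q(1-q)$, and the factor $\sigma_r$ accounts for $h_t=-h$. This proves (\ref{eq:rates}).

Let $\osc_j(g)$ be the largest change in a function $g$ caused by flipping $\sigma_j$, and let $\osc(g)=\sum_j\osc_j(g)$. Flipping a neighboring spin changes the conditional probability of $\sigma_j=1$ by $(1-2q)/(2\gamma)$ for interior $j$, and by $1-2q$ at the ends. Let $\beta_j$ be the sum of these changes over the neighbors of $j$. Since $\E_jg$ does not depend on $\sigma_j$,
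$$\osc(\E_jg)\le\osc(g)-(1-\beta_j)\osc_j(g).$$
For interior $j$ we have $w_j(1-\beta_j)=\kappa$, and at the ends $w_j(1-\beta_j)=2/(1-q)\ge\kappa$.

Let $g$ be a nonconstant eigenfunction of the self-adjoint operator $\sum_jw_j(I-\E_j)$, with eigenvalue $\lambda$. Put $w=\sum_jw_j$. Then $(w-\lambda)g=\sum_jw_j\E_jg$, so $|w-\lambda|\osc(g)\le(w-\kappa)\osc(g)$. Hence $\lambda\ge\kappa$. As $f$ has mean zero, $\sum_jw_j\E(f-\E_jf)^2\ge\kappa\,\E f^2$, and (\ref{eq:rates}) completes the proof.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:trade})]
For the lower bound, take $L=\lfloor4\alpha\rfloor+1$ and $k=\lfloor n/(10L)\rfloor$, which is positive for large $n$. If $N\le L^k$, then Proposition \ref{prop:point} with $p=2$ gives a gap of at least $2/\varepsilon=L/4>\alpha$. So gap $\alpha$ requires $\log N>k\log L=\Omega((n/\alpha)\log\alpha)$.

For the upper bound, put $q=2/(\alpha+2)$ and $r=\lceil6qn+3\log n\rceil\le16n/\alpha$. Impose (\ref{eq:lmi}) for all $h$ supported on sets of size at most $r$, and take the direct sum over ordered pairs $(s,t)$. This is a linear matrix inequality. Its rows are indexed by triples $(s,t,F)$, and it is symmetric under relabeling. Its order is at most
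$$N:=n^2\sum_{j\le r}\binom nj\le n^2\alpha^r(1+1/\alpha)^n=2^{O((n/\alpha)\log\alpha)}.$$
By Lemma \ref{lm:ising}, it holds throughout $\cS_n(N,1)$.

Let $x\ge0$ satisfy this inequality and the degree constraints. Given a cut $S$, choose $s\in S$ and $t\notin S$. Let $\sigma_v$ be $1$ on $S$ and $-1$ elsewhere. Take $h(F)=\prod_{v\in F}\sigma_v$ for $|F|\le r$, and $h(F)=0$ otherwise. When $|F|<r$, we have $h_v(F)=\sigma_vh(F)$ for every city $v$. Moreover,
$$\Pr(|F|\ge r)\le(eqn/r)^r\le2^{-r}\le n^{-3}.$$
Since $x(E)=n$, inequality (\ref{eq:lmi}) gives
$$4x(\delta(S))+4n^{-2}\ge\frac{16}{\alpha}(1-n^{-3}).$$
Thus $x(\delta(S))\ge3/\alpha$ for every cut. Applying (F2) and (F3) to $(2\alpha/3)x$ shows that an optimal tour costs at most $\alpha\,c\cdot x$.
\end{proof}

\begin{rem}
None of the three restrictions on the matrices can be dropped.

\emph{Order.} The slacks of the three-tooth comb inequalities $x(\delta(H))+\sum_{i=1}^3x(\delta(T_i))\ge10$ form a diagonal $(8^n,1)$-matrix. On six cities, the left side is a metric cost with subtour LP value at most $9$, and the comb inequalities force value at least $10$ on every expansion. So the conclusion of Theorem \ref{thm:main} fails for $N=8^n$.

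\emph{Degree.} The flow formulation of the subtour LP, with one commodity per ordered pair of cities, is symmetric and has polynomial size. So Theorem \ref{thm:alone} needs its dependence on $d$.

\emph{Symmetry.} Number the edges, and form the diagonal matrix with entries $3i\pm x_{e_i}$. Require its spectrum to be majorized by its spectrum at some convex combination of tours $x'$. For $0\le x\le1$ the entries have a fixed order, so this is a convex spectral constraint, and it forces $x\le x'$. With the degree constraints, it defines the TSP polytope.
\end{rem}

\section{Conclusion}

The algebraic connectivity and matrix-tree constraints add nothing to the subtour LP \cite{GR,GW}. Theorem \ref{thm:main} shows that, for the asymptotic worst-case gap, the same is true of all convex spectral constraints on affine matrices of order $2^{o(n)}$ that respect relabeling. It remains true with auxiliary variables of degree $d$ when $d\log N\le n^{1/9}$. By Theorem \ref{thm:alone}, a symmetric semidefinite relaxation with bounded gap must have size $2^{n^{\Omega(1)}}$ or use variables of degree $n^{\Omega(1)}$.

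We have not optimized the exponent $8$, and we leave open the true trade-off between order, degree, and gap for $d\ge2$.

\end{document}
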